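# Estimation in a Linear Model with Autoregressive Errors of Order up to Two Thirds of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with $N$ observations and stationary autoregressive errors of order $p$, we ask how large $p$ may be if the slopes are to be estimated uniformly well over all autoregression parameters. If $p\ge 2\lceil N/3\rceil$, no estimator has an error that is uniformly bounded in probability. This holds for every design and every centered innovation density with finite variance and finite Fisher information. The constant $2/3$ is sharp. For independent standard normal regressors, independent of the errors, and $p\le(2/3-c)N$ with $c>0$ fixed, we construct an estimator that is $\sqrt N$-consistent uniformly over the stationarity region. It works for every bounded centered innovation density with finite variance, which need not be known. The estimator based on autoregression rank scores already degenerates at order $N/2$.

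## 1 Introduction

Serial dependence of regression errors is usually removed by fitting an autoregression. Its parameters are of no interest in themselves, and one would like an estimator of the slopes whose accuracy is guaranteed whatever their values. A longer autoregression protects against more kinds of dependence, but it can also imitate more of the regression. We determine the order at which such a guarantee ceases to be possible.

We work with the model
$$
y_t=\beta_0+\mathbf x_t^\top\beta+\varepsilon_t\quad(t=1,\dots,N),\qquad
\varepsilon_t=\phi_1\varepsilon_{t-1}+\dots+\phi_p\varepsilon_{t-p}+u_t\quad(t\in\mathbb Z),\tag{1.1}
$$
where $\beta\in\mathbb R^s$ and the innovations $u_t$ are i.i.d. with density $f$ and mean zero. The polynomial $\phi(z)=1-\phi_1z-\dots-\phi_pz^p$ ranges over the set $\Phi_p$ of those with no zeros in $|z|\le1$, and $\varepsilon_t$ is the stationary solution. The number $N$ counts all observed responses, including any used as initial values.

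Jurečková, Koul and Picek [9] proposed the *RR-estimator* of $\beta$, designed to be insensitive to $\phi$. It is built on the autoregression rank scores of Koul and Saleh [10] and on the tests in [8]. Their order $p$ is fixed, as it is in the classical theory of feasible generalized least squares [2]. Finite-sample bounds for a penalized version of the latter method are given in [13], and trend estimation near a unit root is studied in [4]. Preinerstorfer and Pötscher [15] and Pötscher and Preinerstorfer [14] showed how errors that concentrate on sinusoids can ruin the size and power of autocorrelation robust tests. We know of no earlier result that finds the largest order allowing estimation uniformly over $\Phi_p$.

We prove two results.

* Let $p\ge2\lceil N/3\rceil$, and let $f$ have finite variance and finite Fisher information. Then, for every design, every estimator misses $\beta$ by more than any given amount with worst-case probability one (Theorem 3.1).
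* Let $p\le 2N/3-16(s+3)$, and let the regressors be i.i.d. standard normal and independent of the errors. Then one estimator has error at most $\Lambda^{CN/(2N-3p)}N^{-1/2}$ with probability at least $1-1/\Lambda$. This holds for all $\phi\in\Phi_p$, all $\Lambda\ge2$, and all $f$ whose supremum and standard deviation are at most $\Lambda$ (Theorem 4.5). The constant $C$ depends only on $s$.

Thus, for normal regressors, the threshold is $2N/3$ up to an additive constant depending on $s$.

The threshold comes from a count. Near the boundary of $\Phi_p$, the errors can resemble $p/2$ very large sinusoids. Each has an amplitude, a phase and a frequency, so together they can fill $3p/2$ dimensions. Stationarity prevents anything worse, because the filter $\phi$ also whitens the errors in reversed time. The same count is familiar as the largest admissible order in forward–backward linear prediction [12]. Our task is to turn it into a risk bound that survives arbitrary clustering of the roots of $\phi$. The normal design helps as it does in regression with oblivious outliers [5], but here no coordinate of the error vector need be small.

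Section 2 recalls the RR-estimator and lists our conditions. Section 3 proves the lower bound. Section 4 constructs the estimator that shows it to be sharp.

## 2 Autoregression rank scores and conditions on the model

Put $\tilde y_t=y_t-\mathbf x_t^\top\mathbf b$. The $\alpha$-autoregression rank scores $\hat a_t\in[0,1]$, $p<t\le N$, maximize $\sum_t\tilde y_ta_t$ subject to
$$
\sum_{t=p+1}^N(a_t-1+\alpha)\,(1,\tilde y_{t-1},\dots,\tilde y_{t-p})^\top=\mathbf 0.\tag{2.1}
$$
The RR-estimator minimizes the dispersion $\sum_t\tilde y_t(\hat a_t-1+\alpha)$ over $\mathbf b$. If $p\ge(N-1)/2$, then almost surely the $N-p$ vectors in (2.1) are linearly independent for almost every $\mathbf b$. In that case $\hat a_t\equiv1-\alpha$, and the dispersion vanishes for almost every $\mathbf b$.

Theorem 3.1 of [9] expresses insensitivity by a limit law that does not involve $\phi$. That law cannot hold for all $\phi$. Take $s=p=1$, $x_t=(-1)^t$, standard normal innovations and $\alpha=1/2$. The stated asymptotic variance is $\pi/2$. Even with $\phi_1$ known, however, the information per observation tends to $(1+\phi_1)^2$. The asymptotic variance is therefore at least $(1+\phi_1)^{-2}$ for almost every $\beta$ (see [3]), and this exceeds $11$ at $\phi_1=-0.7$. We accordingly measure insensitivity by error bounds that hold for all $\phi\in\Phi_p$.

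The following conditions will be used.

**(F1)** The density $f$ has mean zero and finite variance, is absolutely continuous, and has finite Fisher information $\mathcal I(f)$.

**(F2)** For a number $\Lambda\ge2$, the density $f$ has mean zero, variance at most $\Lambda^2$, and $f\le\Lambda$.

**(X1)** The $\mathbf x_t$ are i.i.d. $\mathcal N_s(\mathbf 0,\mathbf I)$ and independent of the errors.

A density satisfying (F1) is bounded, so it satisfies (F2) for some $\Lambda$. Condition (X1) is the design of the simulation study in [9]. Under (X1), probabilities are taken over both the design and the errors.

Throughout, $C$ denotes constants that depend only on $s$ and may change from line to line. We write $\lambda$ for the uniform probability measure on $\mathbb R/2\pi\mathbb Z$, and $V(\xi_1,\dots,\xi_q)=\prod_{j<l}|\xi_j-\xi_l|$. Functions of tuples, such as $\cos\omega$, are taken coordinatewise.

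## 3 Lower bound for all estimators of $\beta$

**Theorem 3.1.** *Let $p\ge2\lceil N/3\rceil$ and let $f$ satisfy (F1). Let the design be fixed, or random and independent of the errors with a law free of the parameters. Then, even if $f$ and $\beta_0$ are known, every estimator $T$ satisfies*
$$
\sup_{\beta\in\mathbb R^s,\ \phi\in\Phi_p}P\big(\|T-\beta\|>r\big)=1\qquad\text{for every }r<\infty .
$$

**Proof.** Put $q=\lceil N/3\rceil$. Draw $\omega$ uniformly from $\{0<\omega_1<\dots<\omega_q<\pi\}$, and for $0<\rho<1$ take
$$
\phi(z)=\prod_{j=1}^q(1-2\rho z\cos\omega_j+\rho^2z^2)\in\Phi_p .
$$
By partial fractions, the coefficients of $1/\phi$ are $\psi_l=\rho^l\,\mathrm{Re}\sum_jA_je^{il\omega_j}$, where the $A_j\ne0$ depend only on $\omega$. With $h=(1-\rho^2)^{1/2}$,
$$
hy_t=\rho^t\,\mathrm{Re}\sum_j\zeta_je^{it\omega_j}+h\Big(\beta_0+\mathbf x_t^\top\beta+\sum_{l<t}\psi_lu_{t-l}\Big),\qquad
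\zeta_j=hA_j\sum_{l\ge0}\rho^le^{il\omega_j}u_{-l}.\tag{3.1}
$$
We show that, as $\rho\uparrow1$, the law of $h\mathbf y$ converges in total variation to a limit that does not depend on $\beta$.

*The amplitudes.* Fix $\omega$ and write $\zeta=B_\rho u\in\mathbb R^{2q}$. The entries of $B_\rho$ tend to zero uniformly, and $B_\rho B_\rho^\top$ has a positive definite limit. By Lindeberg's theorem, $\zeta$ converges weakly to a nondegenerate normal law.

Shifting $\zeta$ by $v$ amounts to shifting $u$ by $B_\rho^\top(B_\rho B_\rho^\top)^{-1}v$. We have $\int(\sqrt{f(x-a)}-\sqrt{f(x)})^2dx\le a^2\mathcal I(f)/4$, and the squared Hellinger distance is subadditive over independent coordinates. The shift therefore changes the law of $\zeta$ by $O(\|v\|)$ in total variation, uniformly for $\rho$ near 1.

Hence adding an independent $\mathcal N(\mathbf 0,\delta^2\mathbf I)$ vector changes that law by $O(\delta)$. For fixed $\delta$, the smoothed laws converge in total variation by Scheffé's lemma. So the law of $\zeta$ converges in total variation as well. By dominated convergence, the joint law of $(\omega,\zeta)$ converges in total variation to an absolutely continuous law $\mu$ on $\mathbb R^{3q}$.

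*The limiting map.* Let $\Psi(\omega,\zeta)=(\mathrm{Re}\sum_j\zeta_je^{it\omega_j})_{t\le N}$. Extend $t$ to $1,\dots,3q$ and consider the Jacobian determinant. Up to a nonzero constant, its columns are
$$
(e^{it\omega_j})_t,\qquad(e^{-it\omega_j})_t,\qquad\big(t\zeta_je^{it\omega_j}-t\bar\zeta_je^{-it\omega_j}\big)_t .
$$
It is a polynomial in $\zeta,\bar\zeta$. The coefficient of $\prod_j\zeta_j$ is a nonzero multiple of the confluent Vandermonde determinant with double nodes $e^{i\omega_j}$ and simple nodes $e^{-i\omega_j}$, so it is not zero. Since $N\le3q$, the derivative of $\Psi$ has rank $N$ almost everywhere.

*The observations.* Condition on the design and on $u_1,\dots,u_N$, which are independent of $(\omega,\zeta)$. Then (3.1) reads $h\mathbf y=\Psi_\rho(\omega,\zeta)$, where $\Psi_\rho\to\Psi$ in $C^1$ on compact sets. This implies $\mu\circ\Psi_\rho^{-1}\to\mu\circ\Psi^{-1}$ in total variation, by the following standard argument (compare [1]).

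Near a point of full rank, complete $\Psi$ to a diffeomorphism by appending $3q-N$ coordinates. On a small ball, the same coordinates complete $\Psi_\rho$ to a diffeomorphism for $\rho$ near 1. The change of variables formula gives the convergence for continuous densities supported in that ball. Finite sums of such densities approximate $\mu$ in $L^1$.

By dominated convergence we may remove the conditioning. It follows that, for any two values of $\beta$, the laws of the data, averaged over $\omega$, have total variation distance tending to zero.

Choose $\beta^{(1)},\dots,\beta^{(J)}$ at mutual distances greater than $2r$. The events $\{\|T-\beta^{(j)}\|\le r\}$ are disjoint, so their probabilities under the respective averaged laws sum to at most $1+o(1)$. The supremum in the theorem is therefore at least $1-1/J$, and $J$ is arbitrary. $\square$

The obstruction is ignorance of $\phi$. Suppose that $s=1$, that (X1) holds, and that $\phi$ and $\beta_0$ are known. The sum of squares of the filtered regressor is then a nonnegative Gaussian quadratic form with mean at least $N-p$. Least squares on the filtered equations has error $O_p((N-p)^{-1/2})$, uniformly in $\phi$, for every $p<N$.

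## 4 An estimator of $\beta$ for orders below $2N/3$

Assume throughout this section that $p\le2N/3-16(s+3)$, and put
$$
k=\lfloor(N+1)/3\rfloor,\qquad m=\lfloor p/2\rfloor+1,\qquad d=k-m .
$$
Then $d\ge(2N-3p)/12\ge4(s+3)$.

We first introduce a criterion that grows by an exponential factor when enough white noise is added to an autoregression. This shows that the possible error vectors occupy a very thin set. We then prove that such thinness suffices for $\sqrt N$-consistency.

### 4.1 A forward–backward determinant

For $z\in\mathbb R^N$, let $v_t=z_{t+k+1}-z_{t+k}$ for $1-k\le t\le2k-2$. Let $M(z)$ be the $k\times k$ matrix with rows
$$
(v_t,\ v_{t+1}+v_{t-1},\ \dots,\ v_{t+k-1}+v_{t-k+1}),\qquad t=0,\dots,k-1 .
$$
Our criterion is $\mathcal D(z)=\det M(z)$. It does not change when a constant is added to $z$. Let $\mathcal G_q(z)$ be the Gram determinant of the first $q$ columns, so that $\mathcal G_k=\mathcal D^2$.

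Number the columns from 0. Column $j$ is obtained by applying $P_j(L+L^{-1})$ to $v$. Here $L$ is the lag operator and $P_j$ is the monic polynomial of degree $j$ given by $P_0=1$ and $P_j(2\cos\omega)=2\cos j\omega$.

**Lemma 4.1.** *Let $z$ be a segment of a centered stationary Gaussian sequence whose differences have spectral measure $\nu$. For $1\le q\le k$,*
$$
E\mathcal G_q(z)=\frac1{q!\,(k-q)!}\iint V(2\cos\omega)^2\,V(e^{i\omega},e^{i\theta})^2\,d\lambda^{k-q}(\theta)\,d\nu^q(\omega).\tag{4.1}
$$
*If $E\mathcal D(z)^2>0$, then also*
$$
E|\mathcal D(z)|^{-1/2}\le C^N\big(E\mathcal D(z)^2\big)^{-1/4}.\tag{4.2}
$$

**Proof.** All these quantities depend only on the Fourier coefficients of $\nu$ of order at most $3k-3$. By Carathéodory's theorem, we may assume that $\nu$ is symmetric and has at most $N$ atoms in $[0,\pi]$.

Then $v_t=\sum_l\zeta_le^{it\omega_l}$, where the sum is over the atoms and $E|\zeta_l|^2=\nu\{\omega_l\}$. The coefficients at $\omega$ and $-\omega$ are conjugate, and those at different $|\omega|$ are independent. They are circular normal, except at $0$ and $\pi$, where they are real.

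We have $M_{tj}=\sum_le^{it\omega_l}\zeta_lP_j(2\cos\omega_l)$. By the Cauchy–Binet formula, the minor with row set $\mathcal T$ and the first $q$ columns equals
$$
\sum_{|I|=q}\pm V(2\cos\omega_I)\,\det(e^{it\omega_l})_{t\in\mathcal T,\,l\in I}\,\prod_{l\in I}\zeta_l .
$$
A set $I$ containing both $\omega$ and $-\omega$ contributes zero, and the remaining monomials are orthogonal. Laplace expansion and the orthogonality of exponentials give
$$
\sum_{\mathcal T}\big|\det(e^{it\omega_l})_{t\in\mathcal T,\,l\le q}\big|^2=\frac1{(k-q)!}\int V(e^{i\omega},e^{i\theta})^2\,d\lambda^{k-q}(\theta).\tag{4.3}
$$
Since $\mathcal G_q$ is the sum of the squared minors, (4.1) follows.

In real form, $M$ is a sum of at most $2N$ matrices of rank at most one, multiplied by independent standard normal variables. So $\mathcal D$ is affine in each variable, and $E\mathcal D^2$ is the sum of the squares of its at most $4^N$ coefficients. For a standard normal $g$,
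$$
E|Ag+B|^{-1/2}\le C\max(|A|,|B|)^{-1/2}.
$$
By induction on the number of variables, $E|\mathcal D|^{-1/2}$ is at most $C^N$ times the largest absolute coefficient to the power $-1/2$. This proves (4.2). $\square$

The next inequality is uniform in the frequencies, however closely they cluster.

**Lemma 4.2.** *Let $0<\omega_1<\dots<\omega_m<\pi$. For a $d$-tuple of angles $\theta$, let $W(\theta)$ be the average of $V(e^{\pm i\omega_1},\dots,e^{\pm i\omega_m},e^{i\theta})^2$ over the $2^m$ choices of signs. Let $Q(\theta)=V(2\cos\omega,2\cos\theta)/V(2\cos\omega)$. Then*
$$
\int WQ^2\prod_{j=1}^d|1-e^{i\theta_j}|^2\,d\lambda^d\ \ge\ C^{-N}N^d\int W\,d\lambda^d.\tag{4.4}
$$

**Proof.** *Reduction to one configuration.* Let $\Gamma$ be a uniformly rotated grid of $4k$ equally spaced angles. Consider all pairs of different labelled points
$$
x\in\Gamma\cup(-\Gamma),\qquad x'\in\Gamma\cup(-\Gamma)\cup\{\pm\omega_j\},
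$$
and write $|x-x'|$ for arc distance. The quantity $\log^+(1/(N|x-x'|))$ vanishes if both points lie in $\Gamma$ or both lie in $-\Gamma$. Otherwise $x-x'$ is uniform, and the quantity has mean $1/(\pi N)$. We can therefore fix a rotation with
$$
\sum_{x,x'}\log^+\frac1{N|x-x'|}+\sum_{x\in\Gamma}\log^+\frac1{|1-e^{ix}|}\le CN.\tag{4.5}
$$
In particular, all these points are distinct.

Both integrands in (4.4) are trigonometric polynomials of degree at most $3k-2$ in each variable. Their integrals thus equal their averages over $\Gamma^d$. Let $\vartheta^*=(\pm\omega,\theta^*)$ maximize $V(e^{i\vartheta})^2$ over the signs and over $\theta^*\in\Gamma^d$, and call the maximum $W^*$. Then $\int W\,d\lambda^d\le W^*$.

The entries of $\theta^*$ are distinct, and its $d!$ permutations contribute equally. Using $d!/(4k)^d\ge e^{-4k}$ and (4.5), we see that the left side of (4.4) is at least $C^{-N}W^*Q(\theta^*)^2$. It suffices to prove $Q(\theta^*)\ge C^{-N}N^{d/2}$.

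Let $\vartheta^0=(\omega_1,-\omega_2,\omega_3,\dots)$ have alternating signs. Keeping only $\mathcal T=\{0,\dots,m-1\}$ in (4.3), and using $d!\ge e^{-N}N^d$, we get
$$
W^*\ge\int W\,d\lambda^d\ge2^{-m}d!\,V(e^{i\vartheta^0})^2\ge C^{-N}N^d\,V(e^{i\vartheta^0})^2 .
$$
It therefore remains to show that
$$
W^*\le C^NN^{d/2}\,Q(\theta^*)\,V(e^{i\vartheta^0})^2.\tag{4.6}
$$

*Charges on the circle.* Given a $q$-tuple $\vartheta$, put a charge $+1$ at each $e^{i\vartheta_j}$ and a charge $-1$ at each $e^{-i\vartheta_j}$. Denote the $2q$ points by $z_a$ and their charges by $\chi_a$, and set
$$
\mathcal E(\vartheta)=\sum_{a<b}\chi_a\chi_b\log|z_a-z_b| .
$$
The identity $|2\cos x-2\cos x'|=|e^{ix}-e^{ix'}|\,|e^{ix}-e^{-ix'}|$ gives
$$
\frac{V(e^{i\vartheta})^2}{V(2\cos\vartheta)}=e^{\mathcal E(\vartheta)/2}\prod_j|2\sin\vartheta_j|^{1/2}.
$$
Hence (4.6) will follow from
$$
\mathcal E(\vartheta^*)-\mathcal E(\vartheta^0)\le d\log N+CN.\tag{4.7}
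$$

Give the arcs $I=(x,x+u)$, $0<u<\pi$, the classical Liouville measure $d\mathfrak m=dx\,du/(4\sin^2(u/2))$. The arcs containing two given points at arc distance $\delta$ have measure
$$
\int_\delta^\pi\frac{(u-\delta)\,du}{4\sin^2(u/2)}=-\log\sin(\delta/2)=\log\frac2{|z_a-z_b|}.
$$
Write $\#I$ for the number of points in $I$ and $\chi(I)$ for their total charge. Since $\sum_a\chi_a=0$, summing over pairs yields
$$
2\mathcal E(\vartheta)=\int\big(\#I-\chi(I)^2\big)\,d\mathfrak m-2q\log2 .
$$

Let $A$ and $B$ be the numbers of points $\pm\omega_j$ and $\pm\theta_j^*$ in $I$. The charges of $\vartheta^0$ alternate around the circle, so for them $\chi(I)^2=A\bmod2$. For $\vartheta^*$ we have $\chi(I)^2\ge(A+B)\bmod2$. Consequently,
$$
2\mathcal E(\vartheta^*)-2\mathcal E(\vartheta^0)\le\int\Delta\,d\mathfrak m,\qquad
\Delta=B+(A\bmod2)-((A+B)\bmod2).
$$

On arcs with $u\ge1/N$ we use $\Delta\le B+1$. These arcs contribute at most
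$$
\int_{1/N}^\pi\frac{2du+2\pi}{4\sin^2(u/2)}\,\mathrm du\le2d\log N+CN ,
$$
where $2du$ in the numerator is the product of $2d$ and $u$.

On shorter arcs, note that $\Delta=0$ unless $B\ge1$ and $A+B\ge2$. Hence $\Delta\le2B(A+B-1)$, which is twice the number of ordered pairs in $I$ whose first point is one of the $\pm\theta_j^*$. The short arcs containing a given pair $x,x'$ have measure at most $C\log^+(1/(N|x-x'|))$. By (4.5), the short arcs contribute at most $CN$. This proves (4.7). $\square$

Let $\varepsilon^\circ\in\mathbb R^N$ be the error vector in (1.1) with standard normal innovations. Put $\sigma_\phi^2=E\mathcal D(\varepsilon^\circ)^2$, which is positive by (4.1).

**Lemma 4.3.** *Let $G$ be a standard normal vector independent of $\varepsilon^\circ$. For all $\phi\in\Phi_p$ and $\tau,b>0$,*
$$
P\big(|\mathcal D(\varepsilon^\circ+\tau G)|\le b\,\sigma_\phi\big)\le C^Nb^{1/2}\tau^{-d/2}.
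$$

**Proof.** Since $p<2m$, there is a monic polynomial $\Pi$ of degree $m$ such that
$$
\Pi(z+z^{-1})=z^{-m}\phi(z)+z^m\phi(z^{-1}).
$$
This is the symmetric line spectrum polynomial of [7]. It satisfies $|\Pi(2\cos\omega)|\le2|\phi(e^{i\omega})|$.

For $j\ge m$, replace $P_j$ by $\Pi P_{j-m}$ in column $j$ of $M(\varepsilon^\circ)$. This does not change the determinant. The spectral density of $\varepsilon^\circ$ with respect to $\lambda$ is $|\phi|^{-2}$, so each entry of the $d$ new columns has variance at most $4\cdot4\cdot4=64$.

With probability at least $3/4$, both of the following hold: $\mathcal G_m\le8E\mathcal G_m$, and the squared norms of the new columns sum to at most $512kd$. On this event, Hadamard's inequality and the inequality of the means give $\mathcal D^2\le8(512k)^dE\mathcal G_m$. By (4.2), $\mathcal D^2\ge C^{-N}\sigma_\phi^2$ with probability at least $1/2$. The two events intersect, so
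$$
\sigma_\phi^2\le C^NN^d\,E\mathcal G_m(\varepsilon^\circ).\tag{4.8}
$$

Let $\nu$ be the spectral measure of the differences of $\varepsilon^\circ$. The corresponding measure for $\varepsilon^\circ+\tau G$ is $\nu+\tau^2|1-e^{i\theta}|^2\lambda$. Apply (4.1) with $q=k$, expand the product measure, and keep only the $\binom km$ terms with exactly $m$ factors $\nu$. Since $\nu$ is symmetric, we may average over the signs of the $\omega_j$. We obtain
$$
E\mathcal D(\varepsilon^\circ+\tau G)^2\ge\frac{\tau^{2d}}{m!\,d!}\int V(2\cos\omega)^2\int WQ^2\prod_j|1-e^{i\theta_j}|^2\,d\lambda^d\,d\nu^m .
$$
By Lemma 4.2 and (4.1) with $q=m$, the right side is at least $C^{-N}\tau^{2d}N^dE\mathcal G_m(\varepsilon^\circ)$. By (4.8), it is thus at least $C^{-N}\tau^{2d}\sigma_\phi^2$. The lemma now follows from (4.2) and Markov's inequality. $\square$

### 4.2 Regression with an error vector near a thin set

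The next lemma does not involve autoregression. Its use of an ordering, obtained by repeatedly removing a point of small degree, is inspired by the one-inclusion method of [6].

**Lemma 4.4.** *Let $X$ be an $n\times s$ matrix with independent standard normal entries, where $n\ge2s+4$. Put $a=n-s-2$, and let $0<\gamma\le1/2$ and $0<\eta\le R/n^2$. There is a constant $C_0$, depending only on $s$, with the following property.*

*Suppose that $S\subset\mathbb R^n$ is countable and that every finite nonempty $S'\subset S$ contains a point $z_0$ with*
$$
\sum_{z\in S',\ \|z-z_0\|\ge R}\Big(\frac{\eta}{\|z-z_0\|}\Big)^{a}\le\gamma C_0^{-n}.\tag{4.9}
$$
*Then there is an estimator $T$ such that, for every $\beta$ and every fixed $w$ with $\operatorname{dist}(w,S)<\eta$,*
$$
P\big(\|T(X\beta+w,X)-\beta\|>32sR/(\gamma n)\big)\le2\gamma .
$$

**Proof.** Let $\mathcal X$ be the column space of $X$, and put $\ell=8R(2s/(\gamma n))^{1/2}\ge16R/\sqrt n$. Call two points $z,z'$ *linked* if $\|z-z'\|\ge\ell$ and $\operatorname{dist}(z-z',\mathcal X)<2\eta$.

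The cosine $c$ of the angle between $\mathcal X$ and a fixed nonzero vector has density $\kappa c^{s-1}(1-c^2)^{a/2}$ on $(0,1)$, with $\kappa\le Cn^{s/2}$. Markov's inequality for $(1-c^2)^{-a/2}$ gives
$$
P(z,z'\text{ are linked})\le Cn^{s/2}\big(2\eta/\|z-z'\|\big)^a.\tag{4.10}
$$

*Claim: every finite nonempty $S'\subset S$ contains a point that is linked to some point of $S'$ with probability at most $\gamma$.*

Suppose not. Start a walk at the point $z_0$ of (4.9). At step $j$, draw an independent copy $\mathcal X_j$ of $\mathcal X$. If the projection of $z_{j-1}-z_0$ on $\mathcal X_j$ has norm at most $\ell/8$, and some point of $S'$ is linked to $z_{j-1}$, move to the first such point $z_j$. Otherwise kill the walk. Stop when $\|z_j-z_0\|\ge R$, and call this an *exit*.

The squared projection has mean at most $sR^2/n$, so each step survives with probability at least $\gamma/2$. A surviving step $\xi=z_j-z_{j-1}$ increases the squared distance from $z_0$ by at least
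$$
\|\xi\|^2-\ell\|\xi\|/4-4\eta R\ge\ell^2/2 .
$$
The walk therefore ends within $J=\lceil\gamma n/(64s)\rceil\le n$ steps, and
$$
P(\text{exit})\ge(\gamma/2)^J\ge\gamma C^{-n}.\tag{4.11}
$$
We shall show that, for each $z\in S'$ with $D=\|z-z_0\|\ge R$,
$$
P(\text{exit at }z)\le C^n(\eta/D)^a.\tag{4.12}
$$
For large $C_0$, the bounds (4.9), (4.11) and (4.12) are contradictory, which will prove the claim.

If $D\ge2R$, the position before the exit is at distance at least $D/2$ from $z$. Then (4.12) follows from (4.10) by summing over the steps.

For $R\le D<2R$, define
$$
g(x)=x^{-a}e^{ax/R}\ \ (0<x\le R),\qquad g(x)=g(R)\ \ (x>R),\qquad\tilde g(x)=g(\max(x,\ell)).
$$
The function $g$ is nonincreasing and satisfies $g(x)\ge x^{-a}$. Also $\tilde g\le g$, and $\log\tilde g$ is Lipschitz with constant $a/\ell$. Put $x=\|z-z_{j-1}\|$. We check that, given the past,
$$
E\big[\tilde g(\|z-z_j\|);\ \text{step }j\text{ survives}\big]\le C\tilde g(x).\tag{4.13}
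$$
This is clear if $x\le\ell$, where $\tilde g$ is largest. Let $x>\ell$.

The step differs by less than $2\eta$ from some $v\in\mathcal X_j$ with $\|v\|\ge\ell/2$. Replacing the step by $v$ changes $\tilde g$ by a factor of at most $e$. If $c$ is the cosine between $z-z_{j-1}$ and $\mathcal X_j$, then
$$
\|z-z_{j-1}-v\|^2\ge x^2-2xc\|v\|+\|v\|^2\ge x^2(1-c^2).
$$
When $c\le\ell/(4x)$, the middle expression is at least $x^2$, so $g$ does not increase. For any $c$, with $\rho=\min(x/R,1)$,
$$
g\big(x\sqrt{1-c^2}\big)\le g(x)\,(1-c^2)^{-a/2}e^{-a\rho c^2/2}.
$$
When $c>\ell/(4x)$, we have $\rho c^2\ge\min(c^2,cn^{-1/2})$. Since $a\ge n/2$, the left side of (4.13) is at most
$$
e\,g(x)\Big(1+\kappa\int_0^1c^{s-1}e^{-(n/4)\min(c^2,\,cn^{-1/2})}\,dc\Big)\le Cg(x),
$$
as the substitution $c=t/\sqrt n$ shows. This proves (4.13).

By (4.10), the conditional probability of stepping to $z$ from distance $x$ is at most $Cn^{s/2}(2\eta)^a\tilde g(x)$. Iterating (4.13) from $\tilde g(D)=e^aR^{-a}$, we get
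$$
P(\text{exit at }z)\le JC^Jn^{s/2}(2e\eta/R)^a .
$$
This gives (4.12), and the claim is proved.

*The ordering.* Order any finite subset of $S$ by repeatedly removing a point supplied by the claim. Each point is then linked to a later one with probability at most $\gamma$. Do this for an increasing sequence of finite sets that exhausts $S$, and take a diagonal limit. We obtain a total order on $S$. It has the same property, because the event that a point is linked to a later one is an increasing union of events involving finitely many points.

*The estimator.* Given $y=X\beta+w$, call $z\in S$ *eligible* if $\operatorname{dist}(y-z,\mathcal X)<\eta$ and $z$ is linked to no later point. Let $\hat z$ be the first eligible point in a fixed enumeration of $S$. Let $T$ be the least squares coefficient of $y-\hat z$ on $X$, and put $T=\mathbf 0$ if no point is eligible. This defines a measurable function of $(y,X)$.

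Fix $z\in S$ with $\|z-w\|<\eta$. It is eligible with probability at least $1-\gamma$. On that event, $z$ and $\hat z$ are not linked, although $\operatorname{dist}(z-\hat z,\mathcal X)<2\eta$. Hence $\|z-\hat z\|<\ell$, and
$$
\|X(T-\beta)\|\le\|w-\hat z\|\le2\ell .
$$
Finally, $E\operatorname{tr}(X^\top X)^{-1}=s/(n-s-1)\le2s/n$. So the least eigenvalue of $X^\top X$ is at least $\gamma n/(2s)$ with probability at least $1-\gamma$, and the result follows. $\square$

### 4.3 Uniform $\sqrt N$-consistency

We use a theorem of Rudelson and Vershynin [16, Theorem 1.1]. *If a random vector has independent coordinates with densities bounded by $B$, then its orthogonal projection on any $n$-dimensional subspace has a density bounded by $(CB)^n$, with $C$ absolute.*

The same bound holds for $Au$ when $u$ is an infinite sequence of centered i.i.d. variables with finite variance and $AA^\top=\mathbf I_n$. To see this, truncate the sequence, note that adding the independent remainder preserves a density bound, and pass to the limit.

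**Theorem 4.5.** *Assume (X1) and $p\le2N/3-16(s+3)$. There is an estimator $\widehat\beta$, depending only on the data and on $p$, with the following property. For every $\Lambda\ge2$, every $f$ satisfying (F2), and all $\beta_0$, $\beta$ and $\phi\in\Phi_p$,*
$$
P\Big(\|\widehat\beta-\beta\|>\Lambda^{CN/(2N-3p)}N^{-1/2}\Big)\le\frac1\Lambda .
$$
*In particular, if $f$ and $c>0$ are fixed and $p\le(2/3-c)N$, then $\sqrt N(\widehat\beta-\beta)=O_p(1)$ as $N\to\infty$, uniformly in $\beta_0,\beta,\phi$.*

**Proof.** Put $n=N-1$, and let $H$ be an $n\times N$ matrix whose rows are orthonormal and orthogonal to the constant vector. Multiplication by $H$ removes the intercept and leaves a standard normal design. Since $\mathcal D(z)=\mathcal D(H^\top Hz)$, we regard $\mathcal D$ as a polynomial of degree $k$ on $\mathbb R^n$.

*The set $S$.* First suppose that $\Lambda$ is known. With a constant $C_1$ to be chosen, put
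$$
\gamma=\Lambda^{-2},\qquad K=\Lambda^{C_1N/d},\qquad R=K\sqrt n,\qquad\eta=2^{-N},\qquad a=n-s-2 .
$$
Let $\mathcal L=\eta n^{-1/2}\mathbb Z^n$. Write $[w]$ for a nearest lattice point to $w$, so that $\|w-[w]\|\le\eta/2$. For $z\in\mathcal L$, define
$$
\mathcal D^*(z)=\sup_{\|h\|\le\eta}|\mathcal D(z+h)|,\qquad
U(z)=\sum_{\substack{z'\in\mathcal L,\ \|z'-z\|\ge R\\ \mathcal D^*(z')\le\mathcal D^*(z)}}\Big(\frac\eta{\|z'-z\|}\Big)^a,
$$
and let $S=\{z\in\mathcal L:U(z)\le\gamma C_0^{-n}\}$. This set does not depend on $\phi$. It satisfies (4.9), since we can take for $z_0$ a maximizer of $\mathcal D^*$ on $S'$.

*Normal innovations.* The vector $w^\circ=H\varepsilon^\circ$ has covariance $\Sigma\succeq4^{-p}\mathbf I$, because $|\phi|\le2^p$ on the unit circle. Write $w^\circ=\Sigma^{1/2}Z^\circ$ and $F(x)=\mathcal D(\Sigma^{1/2}x)$.

Since $F$ has degree $k$, its Hermite expansion gives $E\|\nabla^jF(Z^\circ)\|^2\le k^j\sigma_\phi^2$, where the norm is the Hilbert–Schmidt norm. Also, $\|h\|\le2\eta$ implies $\|\Sigma^{-1/2}h\|\le1$. By Taylor's formula,
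$$
E\,\mathcal D^*([w^\circ])\le\sum_{j\ge0}\frac{k^{j/2}}{j!}\,\sigma_\phi\le C^N\sigma_\phi .
$$
Put $b=K^{d/6}$. The event $\mathcal A=\{\mathcal D^*([w^\circ])\le b\sigma_\phi\}$ thus has probability at least $1-C^N/b$.

Suppose that $\mathcal A$ occurs and that $z'$ appears in the sum $U([w^\circ])$. Every $x$ in the lattice cube centered at $z'$ then satisfies
$$
|\mathcal D(x)|\le b\sigma_\phi,\qquad R/2\le\|x-w^\circ\|\le2\|z'-[w^\circ]\| .
$$
Therefore, on $\mathcal A$,
$$
U([w^\circ])\le(\sqrt n/\eta)^n(2\eta)^a\int_{\|x-w^\circ\|\ge R/2}\|x-w^\circ\|^{-a}\,\mathbf 1\{|\mathcal D(x)|\le b\sigma_\phi\}\,dx .
$$
Split the domain into the shells $\tau_j\sqrt n/2\le\|x-w^\circ\|\le\tau_j\sqrt n$, where $\tau_j=2^jK$ and $j\ge0$. On the $j$th shell, the $\mathcal N(w^\circ,\tau_j^2\mathbf I)$ density is at least $(2\pi e)^{-n/2}\tau_j^{-n}$. Since $(\sqrt n/\eta)^{s+2}\le C^N$, we obtain, with $G$ an independent standard normal vector,
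$$
E\big[U([w^\circ]);\mathcal A\big]\le C^N\sum_{j\ge0}\tau_j^{s+2}\,P\big(|\mathcal D(w^\circ+\tau_jG)|\le b\sigma_\phi\big)\le C^Nb^{1/2}K^{-d/4}.
$$
The last step uses Lemma 4.3 and $d\ge4(s+2)$. Markov's inequality now gives
$$
P([w^\circ]\notin S)\le C^N\gamma^{-1}K^{-d/6}=C^N\Lambda^{2-C_1N/6}.\tag{4.14}
$$

*General innovations.* Under (F2), write $w=H\varepsilon/\Lambda^2=\Sigma^{1/2}Z$. Then $Z=A(u/\Lambda^2)$ with $AA^\top=\mathbf I_n$. So $E\|Z\|^2\le n\Lambda^{-2}$, and the density of $Z$ is at most $(C\Lambda^3)^n$. On the ball $\|x\|^2\le n$, the standard normal density is at least $(2\pi e)^{-n/2}$. Hence
$$
P([w]\notin S)\le\Lambda^{-2}+(C\Lambda^3)^NP([w^\circ]\notin S).
$$
By (4.14) and $\Lambda\ge2$, the right side is at most $2\Lambda^{-2}$ if $C_1$ is a sufficiently large constant depending only on $s$.

Conditionally on $w$, apply Lemma 4.4 to $H\mathbf y/\Lambda^2$, and multiply the resulting estimator by $\Lambda^2$. This gives an estimator $T_\Lambda$ with
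$$
P\big(\|T_\Lambda-\beta\|>\Lambda^{C_2N/d}N^{-1/2}\big)\le4\Lambda^{-2},\tag{4.15}
$$
where $C_2$ depends only on $s$.

*Unknown $\Lambda$.* We use Lepski's method [11]. Put $r_j=2^{jC_2N/d}N^{-1/2}$. Let $\hat\jmath$ be the least $j\ge1$ such that $\|T_{2^j}-T_{2^l}\|\le2r_l$ for all $l\ge j$. Set $\widehat\beta=T_{2^{\hat\jmath}}$, or $\widehat\beta=\mathbf 0$ if no such $j$ exists.

Given $\Lambda$, choose $j_0$ with $2\Lambda\le2^{j_0}<4\Lambda$. By (4.15), the inequalities $\|T_{2^j}-\beta\|\le r_j$ hold for all $j\ge j_0$, except on an event of probability at most $\frac43\Lambda^{-2}\le1/\Lambda$. When they hold, $\hat\jmath\le j_0$ and $\|\widehat\beta-\beta\|\le3r_{j_0}$. Since $2^{j_0}\le\Lambda^3$ and $d\ge(2N-3p)/12$, the theorem follows. $\square$

## 5 Conclusion

For innovation densities satisfying (F1), no design allows the slopes to be estimated uniformly over stationary autoregressions of order $2\lceil N/3\rceil$. With independent standard normal regressors, every fixed proportion $p/N$ below $2/3$ allows the rate $N^{-1/2}$, which is already optimal for independent normal errors. The RR-estimator uses the autoregression in one time direction only and degenerates at $N/2$. Using both directions extends the range to $2N/3$, and no method extends it further.

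Theorem 4.5 is an existence result: its estimator is not computationally practical. Its guarantee is averaged over the normal design, with $\phi$ chosen independently of that design. We do not claim that the growth of its constant as $p$ approaches $2N/3$ is optimal. Whether the rate $N^{-1/2}$ can be reached in polynomial time throughout this range is left open.

## References

[1] D. E. Alexandrova, V. I. Bogachev and A. Yu. Pilipenko (1999). On the convergence in the variation norm for the images of measures under differentiable mappings. *C. R. Acad. Sci. Paris Sér. I* 328, 1055–1060.

[2] T. Amemiya (1973). Generalized least squares with an estimated autocovariance matrix. *Econometrica* 41, 723–732.

[3] R. R. Bahadur (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35, 1545–1552.

[4] E. Canjels and M. W. Watson (1997). Estimating deterministic trends in the presence of serially correlated errors. *Rev. Econ. Statist.* 79, 184–200.

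[5] T. d'Orsi, G. Novikov and D. Steurer (2020). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

[6] D. Haussler, N. Littlestone and M. K. Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* 115, 248–292.

[7] F. Itakura (1975). Line spectrum representation of linear predictor coefficients of speech signals. *J. Acoust. Soc. Amer.* 57, S35.

[8] J. Jurečková, O. Arslan, Y. Güney, J. Picek, M. Schindler and Y. Tuaç (2023). Nonparametric tests in linear model with autoregressive errors. *Metrika* 86, 443–453.

[9] J. Jurečková, H. L. Koul and J. Picek (2026). R-estimation in a linear model with autoregressive errors. arXiv:2608.13150.

[10] H. L. Koul and A. K. Md. E. Saleh (1995). Autoregression quantiles and related rank-scores processes. *Ann. Statist.* 23, 670–689.

[11] O. V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

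[12] S. L. Marple (1987). *Digital Spectral Analysis with Applications.* Prentice-Hall.

[13] K. S. Nobari and A. Gibberd (2024). $\ell_1$-regularized generalized least squares. arXiv:2405.10719.

[14] B. M. Pötscher and D. Preinerstorfer (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688.

[15] D. Preinerstorfer and B. M. Pötscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

[16] M. Rudelson and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.
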